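\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Quantum Interpolating Ensemble:\\ Short Proofs of the Recurrence Relations and Average Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Witte found the average purity and von Neumann entropy of an ensemble of density matrices that joins the Bures-Hall ensemble to the Hilbert-Schmidt ensemble. We give a short proof of both formulas in every dimension and for all values $\theta>0$, $a>-1$ of the parameters. The proof rests on one Dirichlet integral, evaluated by Schur's Pfaffian identity, and uses no correlation kernels or bi-orthogonal polynomials. We also derive their recurrence relations for the $\theta$-deformed Cauchy-Laguerre bi-orthogonal polynomials from a partial fraction expansion. This gives the coefficients, which they computed for $\theta=1,2$, explicitly for every positive integer $\theta$.
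\end{abstract}

\noindent\emph{Keywords:} entanglement entropy; random density matrices; interpolating ensemble; Schur's Pfaffian; bi-orthogonal polynomials.

\smallskip
\noindent Mathematics Subject Classification 2020: 81P40, 15B52, 42C05, 33C45

\section{Introduction and Quantum Interpolating Ensemble}

The entanglement of a pure state of a bipartite system with dimensions $m\le n$ is determined by the eigenvalues of its reduced density matrix. A random state therefore defines a probability measure on the simplex
\begin{equation}
\Lambda=\Big\{(\lambda_0,\dots,\lambda_{m-1}):\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\}.
\end{equation}
The two standard choices are the Hilbert-Schmidt and Bures-Hall ensembles~\cite{BZ}. For the first, the mean purity is due to Lubkin~\cite{Lubkin}, and the mean von Neumann entropy was conjectured by Page~\cite{Page} and proved in~\cite{FoongKanno}. For the second, both means were conjectured by Sarkar and Kumar~\cite{SK} and proved by Wei~\cite{Wei}.

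The quantum interpolating ensemble of Wei and Witte~\cite{WW} is the fixed-trace version of an ensemble studied by Forrester and Li~\cite{FL}. For $\theta>0$ and $a>-1$, its density on $\Lambda$ is
\begin{equation}\label{eq:f}
f(\bm\lambda)\propto\Delta(\bm\lambda)\prod_{i<j}\big(\lambda_i^\theta-\lambda_j^\theta\big)\prod_i\lambda_i^a,
\qquad
\Delta(\bm z)=\prod_{0\le i<j\le m-1}\frac{z_i-z_j}{z_i+z_j}.
\end{equation}
The density is symmetric, so we leave the eigenvalues unordered. The Bures-Hall ensemble is the case $(\theta,a)=(1,n-m-\frac12)$, and the Hilbert-Schmidt ensemble is the case $(\theta,a)=(2,n-m)$.

The main result of~\cite{WW} evaluates the mean purity and mean von Neumann entropy of~\eqref{eq:f}. Its proof uses the one-point function from~\cite{FL}. That function is obtained by relating the ensemble to a two-matrix model, constructing the bi-orthogonal polynomials of this model, and writing their kernels as integrals of products of Fox H-functions. The kernels must then be integrated. Later derivations of the Bures-Hall means use Christoffel-Darboux formulas~\cite{WHW} or Toda-type lattice equations~\cite{HWWF}. The second method also covers the Hilbert-Schmidt case, but its extension to~\eqref{eq:f} for general $\theta$ is left open in~\cite[Remark~2]{HWWF}.

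We compute the means directly from~\eqref{eq:f}. Apart from the Vandermonde determinant and the beta and Dirichlet integrals, the only input is Schur's Pfaffian identity~\cite{Schur}. It states that, for even $m$ and whenever $z_i+z_j\ne0$ for $i\ne j$,
\begin{equation}\label{eq:schur}
\Delta(\bm z)=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\{i<j\}\in\pi}\frac{z_i-z_j}{z_i+z_j},
\end{equation}
where $\pi$ runs over the perfect matchings of $\{0,\dots,m-1\}$ and $\operatorname{sgn}(\pi)$ is the usual Pfaffian sign. The identity implies that the average of $\Delta$ over a Dirichlet distribution is $\Delta$ evaluated at the parameters of the distribution. Every spectral moment is then a sum of $m$ explicit products. These products give the summands in the formulas of~\cite{WW} term by term, so no summation identity is needed.

The ingredients have a history. Integrating a Pfaffian pair by pair goes back to de Bruijn~\cite{dB}, and~\eqref{eq:schur} is a standard tool for Bures partition functions~\cite{FK,HWWF}. Lemma~\ref{lem:Z} below is such a computation with the exponents left free, and we claim no priority for it. Obtaining the entropy by differentiating a moment in its order is also standard~\cite{MML,BD,WW}. Closest in spirit is the work of Sohail and Wei~\cite{SW}, who found the mean entropy of the Bogoliubov-Kubo-Mori ensemble by shifting columns in the determinant for its normalization constant. They suggested looking for similar kernel-free derivations for other ensembles.

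The second principal result of~\cite{WW} is a recurrence relation for the bi-orthogonal polynomials when $\theta$ is a positive integer, with explicit coefficients for $\theta=1,2$. It is proved there by extending the argument of Bertola, Gekhtman and Szmigielski~\cite{BGS10} to a rank-$\theta$ identity between semi-infinite matrices, constructing annihilating operators recursively, and computing the coefficients separately. Related recurrences for general weights appear in~\cite{CLTY}. In Section~\ref{sec:poly} we obtain the recurrence and its coefficients together, for all positive integers $\theta$, by applying one expansion formula twice. Section~\ref{sec:ent} proves the entropy formulas and can be read independently of Section~\ref{sec:poly}.

\section{The $\theta$-deformed Cauchy-Laguerre Bi-orthogonal System}\label{sec:poly}

We write $(z)_k=z(z+1)\cdots(z+k-1)$. For a polynomial $g$ of degree at most $N$, comparing residues gives the partial fraction expansion
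\begin{equation}\label{eq:pf}
\sum_{j=0}^N\frac{(-1)^jg(j)}{j!\,(N-j)!\,(z+j)}=\frac{g(-z)}{(z)_{N+1}}.
\end{equation}
We also use the difference operator $Dh(l)=h(l)-h(l+1)$, which lowers the degree of a polynomial.

\subsection{General $\theta>0$ case}

Let $\Re a,\Re b>-1$ and put $\beta=(a+b+1)/\theta$. When $\Re\beta>0$, the two-matrix model defines the pairing of polynomials
\begin{equation}
\langle P,Q\rangle=\int_0^\infty\!\!\int_0^\infty\frac{x^ay^be^{-x-y}}{x+y}P(x^\theta)Q(y^\theta)\dd x\dd y .
\end{equation}
The substitution $x=rt$, $y=r(1-t)$ splits each bi-moment into a gamma integral and a beta integral, with the result
\begin{equation}\label{eq:bimoment}
\langle x^l,y^j\rangle=\frac{\Gamma(a+1+\theta l)\,\Gamma(b+1+\theta j)}{\theta(l+j+\beta)}.
\end{equation}
For a function $g$ of $l\in\{0,\dots,N\}$, set
\begin{equation}\label{eq:T}
T_N[g](x)=\sum_{l=0}^N\frac{g(l)\,(-x)^l}{l!\,(N-l)!\,\Gamma(a+1+\theta l)}.
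\end{equation}
The hybrid polynomials of~\cite{WW} are
\begin{equation}\label{eq:hybrid}
\tilde p_n(x;a,b)=T_n[(l+\beta)_n](x),\qquad \tilde q_n(y;a,b)=\tilde p_n(y;b,a).
\end{equation}
These series are analytic in $(a,b)$ and define the polynomials also when $\Re\beta\le0$. They are due to Forrester and Li~\cite[Proposition~2.6]{FL}, following~\cite{BGS14} for $\theta=1$, where bi-orthogonality is deduced from the orthogonality of Jacobi polynomials. The next lemma is the corresponding form of the classical Jacobi expansion. We prove it directly, together with the bi-orthogonality.

\begin{lemma}\label{lem:expand}
Let $\theta>0$, $\Re a,\Re b>-1$ and $\Re\beta>0$. Then $\langle\tilde p_j,\tilde q_k\rangle=\delta_{jk}/(\theta(2k+\beta))$. For every $g$ we have $T_N[g]=\sum_{k=0}^Nc_k\tilde p_k$, where
\begin{equation}\label{eq:c}
c_k=(2k+\beta)\sum_{l=k}^N\frac{(-1)^{l-k}}{(l-k)!\,(N-l)!}\,\frac{g(l)}{(l+\beta)_{k+1}}
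=\frac{2k+\beta}{(N-k)!}\,D^{N-k}\frac{g(l)}{(l+\beta)_{k+1}}\bigg|_{l=k}.
\end{equation}
If $g$ is a polynomial of degree at most $N$ that is divisible by $(l+\beta)_{k+1}$, then $c_k=0$.
\end{lemma}

\begin{proof}
Define $c_k$ by~\eqref{eq:c}; the two expressions agree by the binomial theorem. The last assertion holds because the quotient is then a polynomial of degree less than $N-k$. By~\eqref{eq:bimoment}, and by~\eqref{eq:pf} with $z=l+\beta$,
\[
\frac{\theta\,\langle x^l,\tilde q_k\rangle}{\Gamma(a+1+\theta l)}
=\sum_{j=0}^k\frac{(-1)^j(j+\beta)_k}{j!\,(k-j)!\,(l+\beta+j)}
=\frac{(-l)_k}{(l+\beta)_{k+1}}.
\]
Here $(-l)_k$ is zero for $l<k$ and equals $(-1)^kl!/(l-k)!$ otherwise. Hence $\theta(2k+\beta)\langle T_N[g],\tilde q_k\rangle$ is $c_k$ for $k\le N$ and is zero for $k>N$.

For $N=j$ and $g=(l+\beta)_j$, we have $c_j=1$, and $c_k=0$ for $k<j$ by divisibility. This is the bi-orthogonality. Since $\tilde p_j$ has degree exactly $j$, any $T_N[g]$ is a linear combination of $\tilde p_0,\dots,\tilde p_N$. Pairing with $\tilde q_k$ identifies the coefficients as the $c_k$.
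\end{proof}

Multiplication by $x$ preserves the form~\eqref{eq:T}. Indeed, shifting the summation index gives
\begin{equation}\label{eq:shift}
x\,T_N[g]=-T_{N+1}\bigg[l\,g(l-1)\,\frac{\Gamma(a+1+\theta l)}{\Gamma(a+1-\theta+\theta l)}\bigg],
\end{equation}
where the bracket is taken to be zero at $l=0$.

\subsection{Integer $\theta$ case}

When $\theta$ is a positive integer, the ratio of gamma functions in~\eqref{eq:shift} is the polynomial $(a+1-\theta+\theta l)_\theta$. This is why the recurrence has a bounded number of terms. Put
\begin{equation}
\phi(l)=l\,(l+\beta-1)\,(a+1-\theta+\theta l)_\theta .
\end{equation}

\begin{theorem}\label{thm:rec}
Let $\theta$ be a positive integer, $\Re a,\Re b>-1$, $n\ge0$ and $\nu=2n+\beta$. With $\tilde p_{-1}=0$,
\begin{equation}\label{eq:rec}
x\sum_{k=0}^{\theta}a_{n,k}\,\tilde p_{n+k}(x)=\sum_{k=-1}^{\theta+1}r_{n,k}\,\tilde p_{n+k}(x),
\end{equation}
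where
\begin{align}
a_{n,k}&=\binom{\theta}{k}\frac{(\nu+\theta)(\nu+2k)}{(\nu+k)_{\theta+1}},\label{eq:a}\\
r_{n,k}&=-(\nu+\theta)(\nu+2k)\sum_{j=k}^{\theta+1}\frac{(-1)^{j-k}\,\phi(n+j)}{(j-k)!\,(\theta+1-j)!\,(\nu+j-1)_{k+2}}\qquad(k\ge0),\label{eq:r}\\
r_{n,-1}&=(-1)^{\theta+1}\,\frac{n(n+\beta-1)(b+1-\theta+\theta n)_\theta}{(\nu-1)_{\theta+1}}.\label{eq:rm}
\end{align}
For $n=0$, the removable singularities at $\beta=0,1$ are filled in by continuity. The polynomials $\tilde q_n$ satisfy the same relation with $a$ and $b$ interchanged, which leaves $a_{n,k}$ unchanged.
\end{theorem}

We first compare the theorem with the two cases computed in~\cite{WW}. Write $\phi_j=\phi(n+j)$.

\begin{remark}
For $\theta=1$, we have $a_{n,0}=a_{n,1}=1$ and
\begin{gather*}
r_{n,2}=-\frac{\phi_2}{(\nu+2)(\nu+3)},\qquad r_{n,1}=\frac{\phi_2}{\nu+3}-\frac{\phi_1}{\nu},\\
r_{n,0}=-\frac{\nu\phi_2}{2(\nu+2)}+\phi_1-\frac{(\nu+1)\phi_0}{2(\nu-1)}.
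\end{gather*}
For $\theta=2$, we have
\begin{gather*}
a_{n,0}=\frac1{\nu+1},\qquad a_{n,1}=\frac{2(\nu+2)}{(\nu+1)(\nu+3)},\qquad a_{n,2}=\frac1{\nu+3},\\
r_{n,3}=-\frac{\phi_3}{(\nu+3)_3},\qquad r_{n,2}=\frac{\phi_3}{(\nu+3)(\nu+5)}-\frac{\phi_2}{(\nu+1)(\nu+3)},\\
r_{n,1}=-(\nu+2)\bigg(\frac{\phi_3}{2(\nu+3)(\nu+4)}-\frac{\phi_2}{(\nu+1)(\nu+3)}+\frac{\phi_1}{2\nu(\nu+1)}\bigg),\\
r_{n,0}=\frac{\nu\phi_3}{6(\nu+3)}-\frac{\nu\phi_2}{2(\nu+1)}+\frac{(\nu+2)\phi_1}{2(\nu+1)}-\frac{(\nu+2)\phi_0}{6(\nu-1)}.
\end{gather*}
Together with~\eqref{eq:rm}, these are the coefficients of the third and fourth order recurrences in~\cite{WW}. To compare $r_{n,0}$, put the multiplier of each $\phi_j$ there over a common denominator.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Assume first that $\Re\beta>0$. We expand $U=T_{n+\theta}[(l+\beta)_n]$ and $xU$ by Lemma~\ref{lem:expand}.

By divisibility, only $\tilde p_n,\dots,\tilde p_{n+\theta}$ occur in $U$. Since $D\frac1{(l+z)_i}=\frac{i}{(l+z)_{i+1}}$, the coefficient of $\tilde p_{n+k}$ is
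\[
\frac{\nu+2k}{(\theta-k)!}\,D^{\theta-k}\frac1{(l+n+\beta)_{k+1}}\bigg|_{l=n+k}
=\binom\theta k\frac{\nu+2k}{(\nu+k)_{\theta+1}}.
\]
Thus the left-hand side of~\eqref{eq:rec} is $(\nu+\theta)\,xU$.

By~\eqref{eq:shift}, $xU=-T_{n+\theta+1}[g]$, where
\[
g(l)=l\,(a+1-\theta+\theta l)_\theta\,(l+\beta-1)_n
\]
has degree $n+\theta+1$. For $n\ge1$ it is divisible by $(l+\beta)_{n-1}$, so no $\tilde p_i$ with $i<n-1$ occurs in $xU$. For the remaining indices $n+k$,
\[
\frac{g(l)}{(l+\beta)_{n+k+1}}=\frac{\phi(l)}{(l+n+\beta-1)_{k+2}}.
\]
Setting $l=n+j$ in~\eqref{eq:c} now gives~\eqref{eq:rec} with the coefficients~\eqref{eq:r}, including $k=-1$ when $n\ge1$. For $k=-1$, the sum in~\eqref{eq:r} is~\eqref{eq:pf} with $N=\theta+2$, $z=\nu-2$ and the polynomial $j\mapsto\phi(n-1+j)$. It therefore equals
\[
\frac{\phi(1-n-\beta)}{(\nu-2)_{\theta+3}}=\frac{n(n+\beta-1)(-b-\theta n)_\theta}{(\nu-2)\,(\nu-1)_{\theta+1}\,(\nu+\theta)},
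\]
which gives~\eqref{eq:rm}.

It remains to drop the assumption $\Re\beta>0$. After the cancellations for $n=0$, every nonconstant factor in the denominators of~\eqref{eq:a}--\eqref{eq:rm} is $\beta+i$ with an integer $i\ge1$. On the connected domain $\Re a,\Re b>-1$ we have $\Re\beta>-1$, so both sides of~\eqref{eq:rec} are analytic there and the identity holds throughout. The statement for $\tilde q_n$ follows from~\eqref{eq:hybrid}, since $\beta$ is symmetric in $a$ and $b$.
\end{proof}

\section{Applications to Quantum Information Theory}\label{sec:ent}

We return to the ensemble~\eqref{eq:f}, with arbitrary real $\theta>0$ and $a>-1$. We evaluate one integral and then read off the averages from it.

\subsection{Entanglement entropies and a Dirichlet integral}

The quantum purity and the von Neumann entropy are
\begin{equation}
S_{\rm P}=\sum_i\lambda_i^2,\qquad S_{\rm vN}=-\sum_i\lambda_i\ln\lambda_i .
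\end{equation}
Both means are determined by the spectral moments $M(q)=\E_f\big[\sum_i\lambda_i^q\big]$, $q>0$, which satisfy
\begin{equation}\label{eq:M}
M(1)=1,\qquad \E_f[S_{\rm P}]=M(2),\qquad \E_f[S_{\rm vN}]=-M'(1).
\end{equation}
Differentiation under the expectation is allowed because $\lambda^q\ln\lambda$ is bounded for $0<\lambda\le1$ and $q\ge\frac12$. Below, $\mathrm d\bm\lambda$ denotes the measure $\delta(1-\sum_i\lambda_i)\prod_i\mathrm d\lambda_i$ on $\Lambda$.

\begin{lemma}\label{lem:Z}
For all $u_0,\dots,u_{m-1}>0$,
\begin{equation}\label{eq:Z}
Z(\bm u):=\int_\Lambda\Delta(\bm\lambda)\prod_i\lambda_i^{u_i-1}\dd\bm\lambda
=\frac{\prod_i\Gamma(u_i)}{\Gamma\big(\sum_iu_i\big)}\,\Delta(\bm u).
\end{equation}
\end{lemma}

\begin{proof}
Let $X_i$ be independent with gamma densities $x^{u_i-1}e^{-x}/\Gamma(u_i)$. The vector $\bm X/\sum_iX_i$ has the Dirichlet distribution with parameters $\bm u$, and $\Delta$ is bounded and invariant under scaling. So~\eqref{eq:Z} says that $\E[\Delta(\bm X)]=\Delta(\bm u)$.

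For $i\ne j$, the ratio $X_i/(X_i+X_j)$ has a beta distribution with mean $u_i/(u_i+u_j)$. Hence
\begin{equation}\label{eq:pair}
\E\bigg[\frac{X_i-X_j}{X_i+X_j}\bigg]=\frac{u_i-u_j}{u_i+u_j}.
\end{equation}
For even $m$, expand $\Delta(\bm X)$ by~\eqref{eq:schur}. The factors in each term involve disjoint pairs of variables and are therefore independent. By~\eqref{eq:pair}, taking the expectation replaces $\bm X$ by $\bm u$ in every term, and~\eqref{eq:schur} sums the result to $\Delta(\bm u)$.

For odd $m$, append $X_m=u_m=0$. All the new factors equal $1$, so $\Delta$ is unchanged, \eqref{eq:pair} still holds, and the same argument applies.
\end{proof}

\subsection{Average entropies over interpolating ensemble}

For $0\le k\le m-1$, put
\begin{equation}
s_k=a+1+\theta k,\qquad w_k=\frac{(-1)^{m-1-k}}{k!\,(m-1-k)!},
\end{equation}
and let $\beta=2(a+1)/\theta$ and $d=\sum_ks_k=\frac m2(m\theta-\theta+2a+2)$. Define
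\begin{equation}\label{eq:C}
\begin{split}
C_k(q)&=\prod_{j=0}^{m-1}\frac{(k+j+\beta)\,(k-j+q/\theta)}{k+j+\beta+q/\theta}\\
&=\frac{\Gamma(k+\beta+\frac q\theta)\,\Gamma(k+m+\beta)\,\Gamma(k+1+\frac q\theta)}{\Gamma(k+\beta)\,\Gamma(k+m+\beta+\frac q\theta)\,\Gamma(k+1-m+\frac q\theta)}.
\end{split}
\end{equation}
Formulas~\eqref{eq:purity} and~\eqref{eq:vN} in the next theorem are those of Wei and Witte, whose $A_\theta(k)$ is $C_k(2)$.

\begin{theorem}\label{thm:ent}
Let $m\ge1$, $\theta>0$ and $a>-1$. For every $q>0$, the ensemble~\eqref{eq:f} satisfies
\begin{equation}\label{eq:moment}
M(q)=\frac{\Gamma(d)}{\Gamma(d+q)}\sum_{k=0}^{m-1}t_k(q),\qquad
t_k(q)=w_k\,\frac{\theta(2s_k+q)}{2q}\,\frac{\Gamma(s_k+q)}{\Gamma(s_k+1)}\,C_k(q).
\end{equation}
In particular,
\begin{align}
\E_f[S_{\rm P}]&=\frac{\theta}{2d(d+1)}\sum_{k=0}^{m-1}w_k\,(s_k+1)^2\,C_k(2),\label{eq:purity}\\
\E_f[S_{\rm vN}]&=\psi_0(d+1)-\frac1d\sum_{k=0}^{m-1}w_k\,\big(s_k+\tfrac12\big)\,B_\theta(k),\label{eq:vN}
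\end{align}
where $\psi_0=\Gamma'/\Gamma$ and
\begin{equation}\label{eq:B}
\begin{split}
B_\theta(k)=C_k(1)\bigg(&\psi_0\big(k+\beta+\tfrac1\theta\big)+\psi_0\big(k+1+\tfrac1\theta\big)-\psi_0\big(k+m+\beta+\tfrac1\theta\big)\\
&-\psi_0\big(k+1-m+\tfrac1\theta\big)+\theta\psi_0(s_k+1)-\frac{\theta s_k}{s_k+1/2}\bigg).
\end{split}
\end{equation}
If $k+1-m+1/\theta$ is a non-positive integer, the quotient $\psi_0/\Gamma$ occurring in~\eqref{eq:B} at that argument is read as the entire function $-(1/\Gamma)'$.
\end{theorem}

\begin{remark}
By~\eqref{eq:C}, $C_k(2)=0$ whenever $k+2/\theta$ is an integer not exceeding $m-1$. In the Hilbert-Schmidt case only $k=m-1$ contributes to~\eqref{eq:purity}, and in the Bures-Hall case only $k\ge m-2$. This gives the known mean purities~\cite{Lubkin,Wei}, respectively
\[
\frac{m+n}{mn+1}\qquad\text{and}\qquad\frac{4n^2+2mn-m^2+1}{2n(2mn-m^2+2)}.
\]
\end{remark}

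\begin{proof}[Proof of Theorem~\ref{thm:ent}]
By the Vandermonde determinant,
\[
f(\bm\lambda)\propto\Delta(\bm\lambda)\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_k\lambda_{\sigma(k)}^{s_k-1},
\]
where $\sigma$ runs over the permutations of $\{0,\dots,m-1\}$. Since $\Delta$ is antisymmetric, all $m!$ terms have the same integral against a bounded symmetric function $F$. Therefore
\begin{equation}\label{eq:F}
\E_f[F]=\frac1{Z(\bm s)}\int_\Lambda F(\bm\lambda)\,\Delta(\bm\lambda)\prod_k\lambda_k^{s_k-1}\dd\bm\lambda,
\end{equation}
where $Z(\bm s)\ne0$ by Lemma~\ref{lem:Z}, as the $s_k$ are distinct.

Take $F=\sum_k\lambda_k^q$. Each summand raises one exponent by $q$. Writing $\bm e_k$ for the $k$-th unit vector, Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:key}
M(q)=\sum_k\frac{Z(\bm s+q\bm e_k)}{Z(\bm s)}
=\frac{\Gamma(d)}{\Gamma(d+q)}\sum_k\frac{\Gamma(s_k+q)}{\Gamma(s_k)}\prod_{j\ne k}\frac{(s_k+s_j)(s_k-s_j+q)}{(s_k-s_j)(s_k+s_j+q)}.
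\end{equation}
Now $s_k-s_j=\theta(k-j)$ and $s_k+s_j=\theta(k+j+\beta)$, so
\[
\prod_{j\ne k}\frac1{s_k-s_j}=\theta^{1-m}w_k,\qquad
\prod_{j\ne k}\frac{(s_k+s_j)(s_k-s_j+q)}{s_k+s_j+q}=\frac{2s_k+q}{2s_kq}\,\theta^mC_k(q).
\]
In the second product we have inserted and divided out the factor $j=k$. Thus the $k$-th summand on the right of~\eqref{eq:key} is $t_k(q)$, which proves~\eqref{eq:moment}.

Setting $q=2$ gives~\eqref{eq:purity}. For the entropy, the product rule gives
\[
t_k'(1)=w_k\big(s_k+\tfrac12\big)\bigg(\theta C_k'(1)+\theta C_k(1)\Big(\psi_0(s_k+1)-\frac{s_k}{s_k+1/2}\Big)\bigg).
\]
Differentiating the gamma function form of~\eqref{eq:C} shows that the large bracket is $B_\theta(k)$, with the stated convention at the zeros of $1/\Gamma$. Finally, \eqref{eq:M} and~\eqref{eq:moment} give
\begin{equation}\label{eq:vNt}
\E_f[S_{\rm vN}]=\psi_0(d+1)-\frac1d\sum_kt_k'(1),
\end{equation}
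which is~\eqref{eq:vN}.
\end{proof}

\begin{remark}
The closed form of the Bures-Hall mean entropy follows in a few more lines. Let $\theta=1$ and $a=n-m-\frac12$, so that $d=m(2n-m)/2$, and put $v_k=s_k+\frac12=n-m+k+1$. For $k\le m-2$, the factor $j=k+1$ of $C_k(q)$ contains $q-1$. Hence $t_k(1)=0$ and
\[
t_k'(1)=-\frac{v_k\big(v_k^2-(n-m)^2\big)}{n^2-v_k^2}=v_k-\frac d{n-v_k}+\frac d{n+v_k}.
\]
Since $M(1)=1$, we have $t_{m-1}(1)=d$. The logarithmic derivative of the last summand in~\eqref{eq:key} then gives
\[
t_{m-1}'(1)=d\,\psi_0\big(n+\tfrac12\big)+\sum_{k=0}^{m-2}\bigg(\frac d{n-v_k+1}-\frac d{n+v_k}\bigg).
\]
In $\sum_kt_k'(1)$ the fractions telescope to $d/m-d$, which cancels $\sum_{k\le m-2}v_k=d-d/m$. So~\eqref{eq:vNt} becomes the formula of~\cite{SK,Wei},
\[
\E_f[S_{\rm vN}]=\psi_0\Big(mn-\frac{m^2}2+1\Big)-\psi_0\Big(n+\frac12\Big).
\]
\end{remark}

\begin{remark}
Higher moments need no further integration. For $q_1,\dots,q_r>0$, formula~\eqref{eq:F} gives
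\begin{equation}\label{eq:higher}
\E_f\bigg[\prod_{i=1}^r\sum_k\lambda_k^{q_i}\bigg]
=\sum_{k_1,\dots,k_r=0}^{m-1}\frac{Z(\bm s+q_1\bm e_{k_1}+\dots+q_r\bm e_{k_r})}{Z(\bm s)},
\end{equation}
and each term is explicit by~\eqref{eq:Z}. Setting all $q_i=2$ gives $\E_f[S_{\rm P}^r]$. Applying $(-1)^r\partial_{q_1}\cdots\partial_{q_r}$ at $q_1=\dots=q_r=1$ gives $\E_f[S_{\rm vN}^r]$.
\end{remark}

\section{Conclusions}

The mean purity and mean von Neumann entropy of the interpolating ensemble follow, for all $\theta>0$ and $a>-1$, by shifting one exponent in the integral~\eqref{eq:Z}. The recurrences of the associated bi-orthogonal polynomials follow, for all positive integers $\theta$ and with explicit coefficients, from the partial fraction expansion~\eqref{eq:pf}. Formula~\eqref{eq:higher} also expresses every positive integer moment of the two entropies as a finite sum. We have not attempted to reduce these sums to closed forms, and doing so for $\theta=1$ would be a natural approach to the higher cumulants of the Bures-Hall ensemble.

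\end{document}
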